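# Context-Dependent Kernels Are Complete for Matching and Recognition Exactly up to Dimension Five

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel for object recognition should ignore rigid motions and nothing else. Invariance is usually easy to check. The converse property, completeness, is rarely known, and for message passing based on distances it fails on finite point clouds in three dimensions.

We settle this question for the context-dependent kernel ("CDK") of Sahbi, Audibert, Rabarisoa and Keriven on solid objects. The only geometric input of this kernel is whether two points lie within a fixed distance $\epsilon$. We prove that, for $d\le 5$, its fixed point separates all non-congruent bounded connected open subsets of $\mathbb R^d$ that contain a ball of radius $12\epsilon$. Moreover, two points receive the same representation only if a congruence maps one to the other. No smoothness or genericity is assumed. In every dimension $d\ge6$ both statements fail, even for smooth strictly convex bodies. The same threshold governs the universality of convolutional networks with isotropic filters and the exactness of the doubly stochastic relaxation of shape matching.

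## 1. Introduction

Kernel methods recognize objects through a similarity function, so two objects that the kernel identifies cannot be separated by any amount of training. The CDK of [21] compares local features recursively: two points are similar when their descriptors are similar and their neighbors are similar. Its authors prove that it is positive definite and invariant, and their experiments show that context improves discrimination. They leave open how much of the geometry the kernel retains. The same question arises for every architecture that alternates isotropic averaging with pointwise operations.

Earlier answers fall into two families. The first concerns finite point clouds. Message passing with access to *all* pairwise distances determines a planar cloud [7], but it does not determine a cloud in $\mathbb R^3$ [19]. Completeness in higher dimensions has been obtained by passing messages between tuples of points [7], or by restricting to generic clouds [10, 22].

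The second family concerns continuous shapes and images. The area of a shape inside a disc of fixed radius is a classical descriptor [14], and it is known to be injective near the circle [2]. The distribution of all distances does not determine a plane curve [15], although related invariants identify generic polygons [17]. The universal networks for planar rigid motions in [24] use channels that carry directional information. To our knowledge, it was not known whether scalar averages at a single radius determine general shapes, even in the plane.

### 1.1. Motivation and Contribution

Context was introduced in [21] to remove false matches, which arise mainly in objects with repeated structure. Genericity assumptions exclude precisely those objects. *We therefore ask whether context removes every false match on every object.*

We show that, for solid objects, the answer depends on the dimension. *Up to dimension five, the only ambiguities left by the CDK are true congruences. From dimension six on, there are ambiguities that no radial context can remove.* In particular, the three-dimensional obstruction of [19] disappears for solids.

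We write $B(x,r)$ for the open ball and $\Delta$ for the Laplacian. Isometries include reflections, algebras contain the constants, and "a.e." refers to Lebesgue measure. Section 2 defines the kernel, states the theorem and extracts a polynomial structure from the fixed point. Section 3 proves the theorem and derives its consequences. Section 4 discusses the hypotheses, and Section 5 concludes. Two proofs are given in the appendix.

## 2. Kernel Design

Fix $\epsilon>0$, and let $g$ be the indicator of $B(0,\epsilon)$ divided by its volume.

**Definition 1 (Objects).** *An object is a pair $\mathcal S=(S,\psi)$. Here $S\subset\mathbb R^d$ is a bounded connected open set containing a ball of radius $12\epsilon$, and the descriptor $\psi:S\to\mathbb R^s$ is bounded and measurable. A congruence from $\mathcal S$ to $\mathcal S'$ is an isometry $O$ with $O(S)=S'$ and $\psi'\circ O=\psi$ a.e.*

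The descriptor may be constant. Since integrals ignore null sets, we assume that $S$ contains every open ball that it covers up to a null set. Adding these balls changes $S$ by a null set and keeps it connected.

**Definition 2 (Context-Dependent Kernel).** *Let $0<2\alpha\le\beta$ and $\lambda=2\alpha/\beta$. For $x\in S$ and $y\in S'$, start from a measurable $k_0$ with $|k_0|\le1$ and set*

$$
k_t(x,y)=\exp\Big(-\frac{|\psi(x)-\psi'(y)|}{\beta}-1+\lambda\int_S\!\int_{S'}g(x-x')\,g(y-y')\,k_{t-1}(x',y')\,dy'dx'\Big).\tag{1}
$$

*The point kernel is $k=\lim_t k_t$, and the object kernel is $K(\mathcal S,\mathcal S')=\int_S\int_{S'}k$.*

This is the recursion of [21], with sums over interest points replaced by integrals. The associated distance is given by $d_k(x,y)^2=k(x,x)+k(y,y)-2k(x,y)$, and $d_K$ is defined likewise.

**Theorem 1.** *Let $d\le5$, and let $\mathcal S,\mathcal S'$ be objects in $\mathbb R^d$.*

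*(i) (Recognition) $d_K(\mathcal S,\mathcal S')=0$ if and only if $\mathcal S$ and $\mathcal S'$ are congruent.*

*(ii) (Matching) For $x\in S$ and $y\in S'$, we have $d_k(x,y)=0$ if and only if $\psi(x)=\psi'(y)$ and some congruence from $\mathcal S$ to $\mathcal S'$ maps $x$ to $y$.*

*For every $d\ge6$, both (i) and (ii) fail for a pair of smooth strictly convex bodies with constant descriptors.*

### 2.1. Approach

The kernel records all functions that can be built from the descriptor by local averaging and multiplication. Mean squares of finite differences can be expressed through these two operations. This forces the conditional expectation onto such functions to preserve polynomials deep inside the object.

The problem thus becomes one about algebras of polynomials that are stable under $\Delta$. For $d\le5$, isomorphisms between these algebras come from isometries, and unique continuation carries the isometry to the rest of the object. For $d=6$ there is an isomorphism that does not come from an isometry.

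### 2.2. Mercer Condition

Rescale so that $\epsilon=1$, and translate the objects so that $S$ and $S'$ are at distance greater than $1$. Put $X=S\cup S'$, write $\psi$ for the descriptor on $X$, and define

$$Tu(x)=\int_X g(x-y)u(y)\,dy,\qquad x\in X.$$

Let $\mathcal F$ be the smallest algebra of functions on $X$ that contains the coordinates of $\psi$ and is stable under $T$. We call its members *features*.

Positive definiteness is proved in [21], and explicit maps for context kernels appear in [11]. We need the following tree expansion, in the spirit of the link between trees and color refinement [6].

**Proposition 1.** *The limit $k$ is uniform and does not depend on $k_0$. Both $k$ and $K$ are positive semidefinite. Moreover,*

$$d_K(\mathcal S,\mathcal S')=0\iff\int_Su=\int_{S'}u\quad\text{for all }u\in\mathcal F,\tag{2}$$

*and $d_k(x,y)=0$ if and only if $u(x)=u(y)$ for all $u\in\mathcal F$.*

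*Proof.* If $|k_{t-1}|\le1$, the exponent in (1) is nonpositive. For $a,b\le0$ we have $|e^a-e^b|\le1-e^{-|a-b|}$. One step therefore maps inputs at uniform distance $\delta$ to outputs at distance at most $1-e^{-\delta}$. The iterates of this function tend to zero, which proves the first claim.

Write $e^{-|v|/\beta}=\int e^{i\omega\cdot v}\nu(d\omega)$, where the Cauchy distribution $\nu$ has a positive density. Consider an ordered rooted tree $\tau$ with root $o$, subtrees $\tau_1,\dots,\tau_n$, and a frequency $\omega_v$ at each vertex $v$. Define

$$u_{\tau,\omega}=e^{i\omega_o\cdot\psi}\prod_{j=1}^nTu_{\tau_j,\omega},\qquad c_\tau=\frac{\lambda^n}{e\,n!}\prod_{j=1}^nc_{\tau_j}>0 .$$

Start from $k_0=0$ and expand the exponential in (1). Induction on the height gives $\sum_\tau c_\tau\le1$ and, in the limit,

$$k(x,y)=\sum_\tau c_\tau\int u_{\tau,\omega}(x)\,\overline{u_{\tau,\omega}(y)}\;\nu^{\otimes\tau}(d\omega).\tag{3}$$

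So $k$ and $K$ are inner products. Also, $d_K=0$ exactly when $\int_Su_{\tau,\omega}=\int_{S'}u_{\tau,\omega}$ for all $\tau$ and almost all $\omega$.

Both sides are entire functions of $\omega$. Up to constants, their Taylor coefficients are obtained by replacing each factor $e^{i\omega_v\cdot\psi}$ with a monomial in $\psi$. The resulting tree functions span $\mathcal F$, since a product merges two roots and $T$ adds a new root. This proves (2). The argument for $d_k$ is the same. $\square$

### 2.3. Setting and Polynomial Structure

Let $\Sigma$ be the $\sigma$-algebra generated by $\mathcal F$ and the null sets, and let $E$ be the conditional expectation onto $\Sigma$. The algebra $\mathcal F$ is dense in $L^2(\Sigma)$, so the self-adjoint operator $T$ preserves $L^2(\Sigma)$. Hence $ET=TE$. The operator $E$ also commutes with multiplication by bounded $\Sigma$-measurable functions.

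For an integer $j\ge1$, put

$$X_j=\{x:\operatorname{dist}(x,\mathbb R^d\setminus X)>j\}.$$

The number $T^j1(x)$ is the probability that a random walk from $x$ with step density $g$ stays in $X$ for $j$ steps. It equals $1$ exactly when $B(x,j)\subset X$. Positive level sets of a distance function are null, so $X_j\in\Sigma$. In particular, the values of $Eu$ on $X_j$ depend only on the values of $u$ on $X_j$.

Averaging over the leaves of a singular Riemannian foliation of a sphere is known to preserve polynomials [13]. Here no foliation is given and no regularity is available. We use instead the iterated gradients of Bakry and Émery [1].

**Proposition 2.** *In every dimension, there is an algebra $\mathcal A$ of $\Sigma$-measurable functions on $X_{10}$, of countable dimension, with the following properties.*

*(a) It contains $EP$ for every polynomial $P$, and it is stable under $\Delta$.*

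*(b) Each of its members is a polynomial on each component of $X_{10}$.*

*(c) One of its members has the form $|x-b_V|^2$ on each component $V$, with $b_V\in\mathbb R^d$.*

*Proof. Step 1: a quadratic function.* Define $\Gamma_0(u,v)=uv$ and

$$\Gamma_{n+1}(u,v)=T\Gamma_n(u,v)-\Gamma_n(Tu,v)-\Gamma_n(u,Tv)+\Gamma_n(u,v).$$

Each $\Gamma_n$ is a combination of terms $T^i(T^ju\cdot T^lv)$ with $i+j+l\le n$. For bounded $u$ and bounded $\Sigma$-measurable $v$, it follows that

$$E\,\Gamma_n(u,v)=\Gamma_n(Eu,v).\tag{4}$$

Let $\partial_au=u(\cdot+a)-u$, and let $a_1,a_2,\dots$ be independent with density $g$. When evaluating $\Gamma_n$ on $X_n$, we may replace $T$ by convolution with $g$, which commutes with every $\partial_a$. Induction gives

$$\Gamma_n(u,v)=\mathbb E_{a_1,\dots,a_n}\big[(\partial_{a_1}\!\cdots\partial_{a_n}u)(\partial_{a_1}\!\cdots\partial_{a_n}v)\big]\quad\text{on }X_n.\tag{5}$$

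Take $u=|x|^2$ and $q=Eu$. By (4) and (5), $\Gamma_3(q,q)=E\Gamma_3(u,q)=0$ on $X_3$. Thus $\partial_{a_1}\partial_{a_2}\partial_{a_3}q$ vanishes in $L^2(X_3)$ for almost all $a_i$ in the unit ball, and by continuity for all of them. The third distributional derivatives of $q$ therefore vanish on $X_3$. So $q$ is a polynomial of degree at most two on each component of $X_3$.

Let $H$ be its Hessian, and let $\sigma^2I$ be the covariance of $g$. On $X_5$,

$$\tfrac12\sigma^2\operatorname{tr}H=Tq-q=E(Tu-u)=\sigma^2d,$$

so $\operatorname{tr}H=2d$. Also on $X_5$, with the Frobenius norm,

$$\sigma^4|H|^2=\Gamma_2(q,q)=E\Gamma_2(u,q)=E(2\sigma^4\operatorname{tr}H)=4d\sigma^4 .$$

Hence $|H-2I|^2=0$. On every component of $X_3$ that meets $X_5$, we thus have $q=|x-b|^2+\text{const}$ for some $b$.

*Step 2: the Laplacian.* Let $M$ be multiplication by $q$, and write $\{U,V\}=-\frac12[U,[V,M]]$. Define

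$$A=\{T,T\},\qquad R=\big(\tfrac12\{T,A\}+TA\big)^2 .$$

The operators $A^3$ and $R$ are polynomials in $T$ and $M$, so they commute with $E$. They have degree six in $T$. Near a point of $X_9$ they may therefore be computed in $\mathbb R^d$, with $T$ replaced by convolution with $g$ and $q$ replaced by $|x-b|^2+\text{const}$.

On the Fourier side, $M$ then becomes $-\Delta_\xi$ plus terms of lower order. If $U,V$ are multipliers with symbols $m_1,m_2$, it follows that $\{U,V\}$ is the multiplier $\nabla m_1\cdot\nabla m_2$, whatever $b$ is. The Fourier transform of $g$ is $\gamma(r)$, where $r=|\xi|$ and $\gamma$ satisfies Bessel's equation

$$\gamma''+\frac{d+1}{r}\gamma'+\gamma=0,\qquad\gamma(r)=1-\frac{r^2}{2(d+2)}+\cdots .$$

Consequently $A$ has symbol $\gamma'^2$, and $\frac12\{T,A\}+TA$ has symbol

$$\gamma'^2(\gamma''+\gamma)=-(d+1)\gamma'^3/r.$$

The symbol of $R$ is then $(d+1)^2\gamma'^6/r^2$. For bounded $u$ we obtain, in the sense of distributions,

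$$\Delta Ru=-(d+1)^2A^3u\quad\text{on }X_9.$$

The symbol of $R$ is $r^4$ times a power series in $r^2$ with nonzero constant term. On polynomials, the corresponding convolution is thus $\Delta^2$ times an invertible operator, and it is surjective. So every polynomial $P$ equals $RQ$ on $X_9$ for some polynomial $Q$. This gives

$$\Delta EP=\Delta REQ=-(d+1)^2EA^3Q=E\Delta P\quad\text{on }X_9.\tag{6}$$

In particular, a power of $\Delta$ annihilates $EP$, so $EP$ is smooth on $X_9$ by elliptic regularity.

Any $u\in C^\infty(X_9)$ can be approximated by polynomials, together with two derivatives, uniformly on the compact set $\overline{X_{10}}$. Hence

$$\Delta Eu=E\Delta u\quad\text{on }X_{10}.\tag{7}$$

Let $\mathcal A$ be the smallest $\Delta$-stable subalgebra of $C^\infty(X_9)$ containing all $EP$, restricted to $X_{10}$. By (7), its members are $\Sigma$-measurable.

*Step 3: all degrees.* Put $\Lambda_n(u,v)=\langle\nabla^nu,\nabla^nv\rangle$. Then

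$$2\Lambda_{n+1}(u,v)=\Delta\Lambda_n(u,v)-\Lambda_n(\Delta u,v)-\Lambda_n(u,\Delta v).$$

So $\Lambda_n$ is a combination of terms $\Delta^i(\Delta^ju\cdot\Delta^lv)$, and $\mathcal A$ is stable under $\Lambda_n$. By (6) and (7), for $n>\deg P$,

$$|\nabla^nEP|^2=\Lambda_n(EP,EP)=E\,\Lambda_n(P,EP)=0\quad\text{on }X_{10}.$$

This proves (b). For (c), take $\frac14\Lambda_1(q,q)$. $\square$

## 3. Performance

### 3.1. Dimensions up to Five

Following Mendes and Radeschi [16], we call an algebra of polynomials on $\mathbb R^d$ *Laplacian* if it contains $|x|^2$ and is stable under $\Delta$. A point $x_0\neq0$ is *regular* if the span of the gradients of its members has maximal dimension at $x_0$. The regular points form an open set of full measure.

**Proposition 3 (Rigidity).** *Let $d\le5$. Let $P\mapsto P'$ be an isomorphism between two Laplacian algebras on $\mathbb R^d$ that commutes with $\Delta$ and fixes $|x|^2$. Suppose that $x_0$ is regular and that $P'(x_0')=P(x_0)$ for all $P$. Then there is an isometry $O$ with $Ox_0=x_0'$ and $P'\circ O=P$ for all $P$.*

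*Proof.* Given in the appendix.

The relation between Laplacian algebras and Riemannian submersions is due to [16]. Proposition 3 is close to the homogeneity theorems for low-dimensional foliations of spheres [9, 20]. Those theorems assume a regular or singular Riemannian foliation of the whole sphere, and we must also lift a prescribed isomorphism, so we give a direct proof.

**Proposition 4 (Continuation).** *Let $S$ be connected and open, and let $\mathcal N$ be a family of compactly supported distributions on $\mathbb R^d$. Let $Y$ be the largest open set on which they all vanish. Suppose that $g*\mu=0$ on $Y\cap S$ for every $\mu\in\mathcal N$. If $Y$ contains one closed unit ball centered in $S$, then it contains all of them.*

*Proof.* Given in the appendix. The local step is a uniqueness theorem of the kind introduced by John [12].

Let $\mathcal G$ be the group of bijections of $X$ that act on each of the two objects by a congruence, possibly exchanging them. It is compact, since the self-congruences of an object form a closed group of isometries fixing its barycenter. Its action commutes with $T$.

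**Proposition 5.** *For $d\le5$, every $\mathcal G$-invariant function in $L^2(X)$ is $\Sigma$-measurable.*

*Proof.* Let $c:X_{10}\to\mathbb R^{\mathbb N}$ list a basis of $\mathcal A$. The functions $EP$ are dense in $L^2(\Sigma)$. Hence, on $X_{10}$, every member of $L^2(\Sigma)$ is a.e. a Borel function of $c$.

Choose $B(z,12)\subset S$, and let $V$ be the component of $X_{10}$ containing $B(z,2)$. With origin at $b_V$, the restrictions $\mathcal A|_V$ form a Laplacian algebra. Let $Z$ be the set of its regular points in $B(z,2)$. We claim that

$$x_0\in Z,\quad x_0'\in X_{10},\quad c(x_0')=c(x_0)\quad\Longrightarrow\quad x_0'\in\mathcal Gx_0.\tag{8}$$

*An isometry.* Let $V'$ be the component containing $x_0'$. A function $a\in\mathcal A$ vanishes on $V$ exactly when $\Lambda_n(a,a)(x_0)=0$ for all $n$. Since $\Lambda_n(a,a)\in\mathcal A$, this happens exactly when $a$ vanishes on $V'$. So $a|_V\mapsto a|_{V'}$ is an isomorphism. It commutes with $\Delta$ and sends $|x-b_V|^2$ to $|x-b_{V'}|^2$.

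Proposition 3 gives an isometry $O$ with $Ox_0=x_0'$ and $c\circ O=c$ on the open set $W=V\cap O^{-1}(V')$. Therefore $u\circ O=u$ a.e. on $W$ for every $u\in L^2(\Sigma)$.

Apply this to $w=g*1_{X_{11}}$. This function is continuous, positive on $B(z,2)$ and zero outside $X_{10}$. If $x\in B(z,2)$ is a limit of points of $W$, then $w(Ox)=w(x)>0$, so $Ox\in X_{10}\cap\overline{V'}=V'$. Thus $W\cap B(z,2)$ is nonempty, open and closed in $B(z,2)$. It follows that $B(z,2)\subset W$.

*A congruence.* Let $S''\in\{S,S'\}$ be the object containing $x_0'$, and consider

$$\mu_u=1_Su-(1_{S''}u)\circ O,\qquad u\in\mathcal F.$$

Let $Y$ be the largest open set on which all $\mu_u$ vanish. It contains $B(z,2)$. For almost every $x\in Y\cap S$, the equation $\mu_1(x)=0$ gives $Ox\in S''$, and then $g*\mu_u(x)=\mu_{Tu}(x)=0$.

By Proposition 4, $Y$ contains a neighborhood of $\overline S$. On this neighborhood $S$ and $O^{-1}(S'')$ agree up to a null set, hence exactly, by our convention. Since $S''$ is connected, $O(S)=S''$. Taking for $u$ the coordinates of $\psi$ shows that $O$ is a congruence. Extend it to $S'$ by the identity if $S''=S$, and by $O^{-1}$ otherwise. This proves (8).

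*Invariant functions.* Let $v$ be bounded, continuous and $\mathcal G$-invariant. By (8), $v$ is a function of $c$ on $c^{-1}(c(Z))$. This set and this function are Borel, because $Z$ is a countable union of compact sets and $c$ is continuous. Hence $Ev=v$ a.e. on $B(z,2)$. By density, the same holds for every invariant $v\in L^2(X)$.

The family of all functions $1_S(v-Ev)$, with $v$ invariant, is stable under $T$ and vanishes on $B(z,2)$. By Proposition 4 it vanishes on $S$. The same argument applies to $S'$. $\square$

*Proof of Theorem 1 for $d\le5$.* The "if" parts follow from invariance.

(i) If $d_K=0$, then by (2) and density, $\int_Su=\int_{S'}u$ for all $u\in L^2(\Sigma)$. If the objects were not congruent, $1_S$ would be $\mathcal G$-invariant. It would then lie in $L^2(\Sigma)$, which is a contradiction.

(ii) If $d_k(x,y)=0$, then $\psi(x)=\psi(y)$ and $Tu(x)=Tu(y)$ for all $u\in\mathcal F$. Both sides of the last identity are continuous in $u\in L^2$. By Proposition 5, it holds for all invariant $u$.

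Let $\mu$ be the difference of the invariant probability measures on the orbits $\mathcal Gx$ and $\mathcal Gy$. For $v\in L^2(X)$ with $\mathcal G$-average $\bar v$,

$$\int_Xv\,(g*\mu)=\int Tv\,d\mu=T\bar v(x)-T\bar v(y)=0.$$

So $g*\mu=0$ on $X$. The restriction $\mu|_S$ is carried by at most two spheres around the barycenter of $S$. Distances to this barycenter fill an interval of length at least $12$ on $B(z,12)$, so some closed unit ball centered in $S$ misses both spheres. Proposition 4 gives $\mu|_S=0$. Likewise $\mu|_{S'}=0$, and the two orbits coincide. $\square$

### 3.2. Dimension Six and Beyond

*Proof of Theorem 1 for $d\ge6$.* Write $x=(a,b,z)\in\mathbb R^3\times\mathbb R^3\times\mathbb R^{d-6}$, and put

$$r^2=|a|^2+|b|^2,\qquad W=|a\times b|^2,\qquad F=r^4-8W.$$

The polynomial $F$ is Cartan's isoparametric quartic [3]. From $\Delta W=4r^2$ and $|\nabla W|^2=4r^2W$ we obtain

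$$\Delta F=0,\qquad|\nabla F|^2=16r^6,\qquad\nabla r^2\cdot\nabla F=8F.\tag{9}$$

Define

$$S_\pm=\{x:|x|^4\pm\eta F(x)<\varrho^4\}.$$

For small $\eta>0$, the defining functions have positive definite Hessians away from the origin. The bodies are then smooth and strictly convex. For large $\varrho$ they are objects, with descriptor zero.

*The kernel does not separate them.* Put $c_\pm=(r^2,|z|^2,\pm F)$. These maps are proper and have the same image. The identities (9) are unchanged when $F$ is replaced by $-F$. By the chain rule, for each polynomial $\phi$ there is therefore a polynomial $\tilde\phi$, the same for both signs, with $\Delta(\phi\circ c_\pm)=\tilde\phi\circ c_\pm$.

Let $h$ be any integrable radial function with compact support. Convolution with $h$ acts on polynomials as a power series in $\Delta$. So the image of the measure $h(x-y)\,dy$ under $c_\pm$ has moments that depend only on the value $c_\pm(x)$, in the same way for both signs. A compactly supported measure is determined by its moments. Hence convolution with $h$ preserves the class of pairs $(\phi\circ c_+,\phi\circ c_-)$ with $\phi$ bounded and Borel.

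This class contains $(1_{S_+},1_{S_-})$ and is stable under pointwise operations. It thus contains every feature, extended by zero. Taking $x=0$ and $h$ the indicator of a large ball shows that the two members of a compactly supported pair have the same integral. By Proposition 1, $d_K=0$, and $d_k=0$ between the two centers.

*They are not congruent.* A congruence would fix the origin and map the points of $S_+$'s boundary farthest from the origin to those of $S_-$. These points span the cones $F=-|x|^4$ and $F=|x|^4$, namely

$$\{z=0,\ |a|=|b|,\ a\cdot b=0\}\qquad\text{and}\qquad\{z=0,\ a\times b=0\}.$$

The second cone contains the three-dimensional subspace $\{b=0,z=0\}$. Such a subspace in the first cone would be the graph of an invertible skew-symmetric map of $\mathbb R^3$, and no such map exists. $\square$

### 3.3. Generalization and Comparison

Completeness implies that a classifier built on the CDK has no inherent approximation error. The passage from an injective feature map to a universal kernel follows [4].

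**Corollary 1.** *Let $d\le5$. Consider a set of objects with uniformly bounded descriptors that is compact for the $L^1$ distance between the functions $(1_S,1_S\psi)$. On this set, every continuous congruence-invariant function is a uniform limit of finite sums $\sum_i a_i\exp K(\cdot,\mathcal S_i)$.*

*Proof.* The feature map of $K$ given by (3) is continuous, by dominated convergence. The reproducing kernel Hilbert space of $e^K$ contains all polynomials in linear functionals of this map. These separate non-congruent objects by Theorem 1, so the Stone–Weierstrass theorem applies. $\square$

If the background may serve as context, all hypotheses on the shape disappear. An *image* is a bounded measurable map $\psi:\mathbb R^d\to\mathbb R^s$ with compact support. An *isotropic network* applies finitely many layers and then integrates one channel over $\mathbb R^d$. Each layer either convolves some channels with $g$, or applies pointwise a continuous map that fixes zero.

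**Corollary 2.** *Let $d\le5$, and let $\epsilon>0$ be arbitrary. Two images with the same output for every isotropic network differ by an isometry, a.e. For $d\ge6$ this is false, even if all integrable radial filters of compact support are allowed.*

*Proof.* The output $\int|\psi|$ detects the zero image. For a nonzero image, put $w=g^{*N}*|\psi|$ and $S=\{w>0\}$. This is the open $N\epsilon$-neighborhood of the essential support. For large $N$, both images therefore define objects.

In the construction of a feature, replace each use of $1_S$ by $\min(1,nw)$. The result is a network whose output tends to the integral of that feature as $n\to\infty$. Now (2) and Theorem 1 apply. For $d\ge6$, use the images $1_{S_\pm}$ and the argument of Section 3.2. $\square$

Consider an $L^1$-compact set of images with uniformly bounded values and supports. For $d\le5$, Stone–Weierstrass shows that polynomials in network outputs approximate every continuous invariant function on this set. Thus one disc filter suffices for universality on pictures, and one ball filter suffices on volumes.

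Finally, a common convex relaxation of matching replaces the correspondence by a doubly stochastic operator. This is a positive operator $\Pi:L^2(S)\to L^2(S')$ with $\Pi1=1$ and $\Pi^*1=1$.

**Corollary 3.** *For $d\le5$, two objects with descriptor zero are congruent if and only if some doubly stochastic $\Pi$ satisfies $\Pi T=T\Pi$. For $d\ge6$ this is false.*

*Proof.* The existence of $\Pi$ forces equal volumes. Grebík and Rocha [8, Theorem 1.2] prove that a doubly stochastic operator intertwines two graphons exactly when they have the same homomorphism density for every finite tree. For the graphons $1_{\{|x-y|<\epsilon\}}$ on $S$ and $S'$, this together with equality of volumes is condition (2). Theorem 1 concludes. $\square$

## 4. Remarks and Discussion

Theorem 1 needs hypotheses of the kind made in Definition 1. Components separated by more than $\epsilon$ can be moved independently without changing the kernel. For a set of diameter below $\epsilon$, the kernel sees only the volume and the distribution of descriptors. One thick region is enough, however, and the rest of the object may be arbitrarily thin or irregular. We have not optimized the constant $12$.

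The passage to the fixed point is also necessary. From a context-free initialization, $k_t$ sees only balls of radius $t\epsilon$. A small hole far from the boundary of a large ball can then be moved without changing the resulting object kernel. So no finite iterate is complete.

The bound $d\le5$ enters only through Proposition 3, whose proof works in every dimension when the common level sets of the algebra have dimension at most one. Any failure in higher dimension therefore requires features that are constant along manifolds of dimension at least two.

Our results are exact statements about uniformly sampled solids and images. They give no rate of stability under noise or finite sampling. They also do not cover objects sampled only along a contour, as in the experiments of [21].

## 5. Conclusion

We determined the discriminative power of the context-dependent kernel on solid objects. Up to dimension five, it separates non-congruent objects and identifies only those points that are related by a congruence. From dimension six on, isotropic averaging cannot separate certain convex bodies. It remains open to find quantitative versions of Theorem 1 and to treat curves and surfaces.

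## Appendix

### Proposition 3 (cont.)

We use the standard structure equations of submanifolds [5], including the following uniqueness theorem. An isometry between connected submanifolds of $\mathbb R^d$ extends to a rigid motion if it is covered by an isometry of normal bundles preserving the normal connection and the second fundamental form.

We also use O'Neill's formulas [18]. For orthonormal horizontal fields $U,V$ of a Riemannian submersion, $(\nabla_UV)^v=\frac12[U,V]^v$, where $v$ denotes the vertical part. The sectional curvature of the base exceeds that of the total space by $\frac34|[U,V]^v|^2$.

**Two submersions onto one base.** The isomorphism preserves the products $\nabla P\cdot\nabla Q$, and hence Gram determinants. The two algebras thus have the same maximal rank $m$. Put $p=d-m$, and choose $\rho=(P_1,\dots,P_m)$ with $P_1=|x|^2$ and with independent gradients at $x_0$. Let $G$ be the Gram matrix of these gradients, and let

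$$L=\{x:P(x)=P(x_0)\text{ for all }P\}.$$

We have $\det G\ne0$ on $L$. Since $m$ is maximal, near each point of $L$ every $P$ is an analytic function $\phi_P(\rho)$. So $L$ is a compact manifold of dimension $p$.

The derivatives of $\phi_P$ are computed by the vector fields $\sum_j(G^{-1})_{ij}\nabla P_j$. These preserve the algebra with $1/\det G$ adjoined, and they commute with the isomorphism. The Taylor series of $\phi_P$ is therefore the same at all points of $L$. It is also the Taylor series of $P'$ as a function of $\rho'=(P_1',\dots,P_m')$ at $x_0'$.

Apply this to the entries of $G$. They define a metric on a small ball $N$ around $\rho(x_0)$ for which both $\rho$, near $L$, and $\rho'$, near $x_0'$, are Riemannian submersions. If $H$ is the trace of the second fundamental form of the fibers, then

$$\Delta(\phi\circ\rho)=(\Delta_N\phi)\circ\rho-d(\phi\circ\rho)(H).$$

Applying the same observation to the $\Delta P_i$ shows that $H$ and $H'$ project to one vector field on $N$.

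It suffices to find an isometry with $Ox_0=x_0'$ and $\rho'\circ O=\rho$ near $x_0$. Then $P'\circ O=P$ holds locally, and hence everywhere. If $m=1$, any orthogonal map sending $x_0$ to $x_0'$ works. If $p=0$, take $O=\rho'^{-1}\circ\rho$.

**Fibers of dimension one.** Let $\theta$ be a unit vertical one-form, and write

$$d\theta=\kappa\wedge\theta+\Phi,$$

with $\kappa$ and $\Phi$ horizontal. Then $\kappa=-\langle H,\cdot\rangle$ comes from $N$ and is the same for both submersions. By O'Neill's formula, the curvature of $N$ determines $\Phi(U,V)^2$. So $\Phi$ also comes from $N$, and analyticity gives $\Phi'=\pm\Phi$. After changing the sign of $\theta'$ if needed, $\Phi'=\Phi$.

Contracting $d^2\theta=0$ with the vertical vector gives $d\kappa=0$. Write $\kappa=d\log\ell$ on $N$. Then $d(\theta/\ell)=\Phi/\ell$ is a closed form on $N$, say $d\zeta$. Hence $\theta=\ell(dt+\zeta)$ for a function $t$ vanishing at $x_0$.

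In the coordinates $(\rho,t)$, the Euclidean metric is the metric of $N$ plus $\ell^2(dt+\zeta)^2$. The same expression holds in the coordinates $(\rho',t')$. Identifying the two charts gives $O$.

Since $d\le5$, the remaining cases are $(p,m)=(2,2),(3,2),(2,3)$.

**Integrable horizontal distribution, $p\le3$.** In this case $N$ is flat, so the horizontal distribution of $\rho'$ is integrable too. Pull back flat coordinates $y_1,\dots,y_m$ centered at $\rho(x_0)$, and put $\nu_a=\nabla y_a$. These fields are orthonormal and satisfy $\nabla_{\nu_a}\nu_b=0$. A neighborhood of $x_0$ is thus parametrized by $z+\sum_ay_a\nu_a(z)$, with $z\in L$.

The Hessian of $y_a$ annihilates horizontal vectors, so it restricts to a symmetric operator $S_a$ on $TL$. Hence the $\nu_a$ are parallel in the normal bundle of $L$, and the $S_a$ commute by the Ricci equation. The Jacobian of the parametrization is

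$$J(z,y)=\det\Big(I+\sum_ay_aS_a(z)\Big)=\prod_{i=1}^p\big(1+\langle n_i(z),y\rangle\big),$$

where the $n_i\in\mathbb R^m$ are the joint eigenvalues.

We have $J(z,0)=1$ and $\partial_{y_a}\log J=\Delta y_a$. The last expression is a function of $y$ alone, and it is the same for both submersions. So the $n_i$ are constant and, with multiplicities, common to $L$ and the fiber $L'$ through $x_0'$.

It now suffices to find a local isometry $(L,x_0)\to(L',x_0')$ that preserves each joint eigenspace. It extends to a rigid motion taking $\nu_a$ to $\nu_a'$, and this motion preserves $y$.

Choose an orthonormal eigenframe $e_i$ on $L$, with dual forms $\theta_i$ and connection forms $\omega_{ij}=\langle de_i,e_j\rangle$. The Codazzi equation says that

$$C_{ijl}=(n_i-n_j)\,\omega_{ij}(e_l)$$

is totally symmetric. It therefore vanishes whenever two of $n_i,n_j,n_l$ coincide.

If the $n_i$ take at most two values, then $C=0$ and the eigenspaces are parallel. By the Gauss equation, $L$ is locally a product of spaces of constant curvatures $|n_i|^2$, tangent to the eigenspaces. The same holds for $L'$, which gives the isometry.

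Otherwise $p=3$ and the $n_i$ are distinct. Then

$$\omega_{12}=w_3\theta_3,\qquad\omega_{23}=w_1\theta_1,\qquad\omega_{31}=w_2\theta_2,$$

with $w_3(n_1-n_2)=w_1(n_2-n_3)=w_2(n_3-n_1)$. So the $w_i$ are all zero or all nonzero. The Gauss equation, evaluated on $(e_1,e_2)$, reads

$$\langle n_1,n_2\rangle=w_3w_1+w_3w_2-w_1w_2.$$

With its cyclic versions, it determines the three products $w_iw_j$. The $w_i$ are thus constants, determined up to a common sign, and replacing $e_1$ by $-e_1$ changes this sign. The coframes of $L$ and $L'$ can therefore be chosen to satisfy the same structure equations, with constant coefficients. By the Frobenius theorem, a local diffeomorphism sending $x_0$ to $x_0'$ matches them.

**Integrability in the remaining cases.** The radial field $x$ is horizontal. So is

$$[x,\nabla P]=\nabla(x\cdot\nabla P)-2\nabla P,$$

because $x\cdot\nabla P=\frac12\nabla|x|^2\cdot\nabla P$ belongs to the algebra. The tensor $[U,V]^v$ thus vanishes when one argument is radial. This settles $m=2$.

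Let $(p,m)=(2,3)$, and suppose that the tensor is nonzero at some regular point. Rename this point $x_0$ and rescale so that $|x_0|=1$. A tubular neighborhood of $L$ in the unit sphere $\mathbb S^4$ is then a Riemannian submersion over a surface. Its fibers are compact and their mean curvature is projectable. Call a function *basic* if it is locally constant along the fibers.

Lift an orthonormal frame of the surface to $e_1,e_2$, and let $\varphi$ be the pullback of its connection form. Derivatives of basic functions along $e_1,e_2$ are basic. Define a unit vector $e_3$ and a function $a>0$ by $[e_1,e_2]^v=-2ae_3$. O'Neill's formula shows that $a$ comes from the base, so $e_3$ is defined on the whole tube once the base is small. Complete to an oriented frame with $e_4$.

Put $\Theta=\theta_1+i\theta_2$ and $\Omega_j=\omega_{1j}+i\omega_{2j}$. For a complex function $f$, write $f^\flat=(\operatorname{Re}f)\theta_1+(\operatorname{Im}f)\theta_2$. O'Neill's formulas and the symmetry of the second fundamental form give

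$$
\begin{aligned}
\omega_{12}&=\varphi+a\theta_3,&\Omega_3&=-ia\Theta+s\theta_3+b\theta_4,\\
\omega_{34}&=c^\flat+u\theta_3+v\theta_4,&\Omega_4&=b\theta_3+t\theta_4.
\end{aligned}
$$

Here $s,b,t,c$ are complex and $u,v$ are real. The function $s+t$ is basic, since it represents the mean curvature up to sign. From $d\theta_j=\sum_i\theta_i\wedge\omega_{ij}$ we get

$$
\begin{aligned}
d\theta_3&=2a\,\theta_1\wedge\theta_2+s^\flat\wedge\theta_3+(b+c)^\flat\wedge\theta_4+u\,\theta_3\wedge\theta_4,\\
d\theta_4&=(b-c)^\flat\wedge\theta_3+t^\flat\wedge\theta_4+v\,\theta_3\wedge\theta_4.
\end{aligned}\tag{10}
$$

The curvature equations of $\mathbb S^4$ include

$$d\omega_{12}=-\omega_{13}\wedge\omega_{23}-\omega_{14}\wedge\omega_{24}-\theta_1\wedge\theta_2,\tag{11}$$

$$d\Omega_3=-i\omega_{12}\wedge\Omega_3+\omega_{34}\wedge\Omega_4-\Theta\wedge\theta_3,\tag{12}$$

$$d\Omega_4=-i\omega_{12}\wedge\Omega_4-\omega_{34}\wedge\Omega_3-\Theta\wedge\theta_4.\tag{13}$$

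The terms of (11) that contain $\theta_3$ or $\theta_4$ give

$$da=-2as^\flat,\qquad c=-2b,\qquad au=\operatorname{Im}\big(\bar b\,(s-t)\big).$$

So $s$ is basic, and hence $t$ is basic. Now compare the terms (horizontal)$\,\wedge\,\theta_3$ in (12), and the terms (horizontal)$\,\wedge\,\theta_4$ in (13):

$$ds+i\varphi s+s\,s^\flat+5b\,b^\flat=(a^2-1)\Theta,\tag{14}$$

$$dt+i\varphi t+t\,t^\flat-3b\,b^\flat=-(1+iav)\Theta.\tag{15}$$

By (14), the squares of $\operatorname{Re}b$ and $\operatorname{Im}b$ are basic, so $b$ is basic by continuity. Then $u$ is basic, and (15) shows that $v$ is basic.

On a connected component of a fiber, (10) reads $d\theta_3=u\,\theta_3\wedge\theta_4$ and $d\theta_4=v\,\theta_3\wedge\theta_4$, with $u,v$ constant. The component is compact, so Stokes' theorem gives $u=v=0$.

Finally, the $\theta_3\wedge\theta_4$ terms of (12) and (13) are

$$(s-t)u+2bv=-iab,\qquad2bu+(t-s)v=-iat.$$

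Hence $b=t=0$ throughout the tube, and (15) reduces to $\Theta=0$. This contradiction proves integrability. $\square$

### Proposition 4 (cont.)

We first prove a local statement: *if $\mu=0$ on $B(0,1+\eta)$ for some $\eta>0$, and $g*\mu=0$ on $B(0,r)$, then $\mu=0$ on $B(0,1+r)$.*

By mollification we may assume that $\mu$ is smooth. Let $w(\cdot,t)=\cos(t\sqrt{-\Delta})\mu$. For a radial function $h$, let $h_1$ be its one-dimensional marginal, so that $\hat h(\xi)=\int h_1(t)\cos(t|\xi|)\,dt$. Then

$$\int h_1(t)\,w(x,s-t)\,dt=\big[\cos(s\sqrt{-\Delta})(h*\mu)\big](x).\tag{16}$$

Fix $|x|<\eta'<\min(\eta,r)$. Waves travel at unit speed, so $w(x,t)=0$ for $|t|\le1$. For the same reason, with $h=g$, the right side of (16) vanishes for $|s|<r-\eta'$. Writing $w_+(t)=w(x,t)1_{\{t>1\}}$, we obtain $g_1*w_+=0$ on $(-\infty,r-\eta')$.

Titchmarsh's theorem [23] states that the left endpoints of supports add under convolution. The support of $g_1$ is $[-1,1]$, and $w$ is even in $t$. Hence $w(x,t)=0$ for $|t|<1+r-\eta'$.

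Now take $s=0$ in (16). It gives $h*\mu=0$ near the origin for every smooth $h(y)=\phi(|y|^2)$ supported in $B(0,1+r-\eta')$. So $\mu$ is orthogonal to all derivatives of such $h$. If $Q$ is a harmonic polynomial, homogeneous of degree $n$, then

$$Q(\partial)h=2^nQ(y)\,\phi^{(n)}(|y|^2).$$

All spherical harmonic coefficients of $\mu$ therefore vanish in this ball. Letting $\eta'\to0$ proves the local statement.

The set $U=\{x\in S:\overline{B(x,1)}\subset Y\}$ is open and nonempty. Let $x\in S$ be a limit of points of $U$, so that $B(x,1)\subset Y$. Choose $r<\frac12$ with $B(x,2r)\subset S$, and choose $x'\in U$ with $|x-x'|<r$. Then $B(x',r)\subset Y\cap S$. The local statement, applied at $x'$ to each $\mu\in\mathcal N$, gives

$$\overline{B(x,1)}\subset B(x',1+r)\subset Y.$$

So $U$ is also closed in $S$, and $U=S$. $\square$
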